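# OPTIMAL COMPUTING BUDGET ALLOCATION WITH INPUT UNCERTAINTY AND COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the design with the best worst-case mean over finitely many input distributions when simulation runs may share random numbers. Outputs are jointly normal with a known covariance matrix, and the allocation is static and computed from the true parameters. It must weight exponentially many groups of runs that could share a seed. We construct an allocation from a semidefinite program of polynomial size and a mixture of determinantal point processes. For the approximate probability of correct selection of Gao et al. (2016), it attains the optimal error exponent when different designs are independent, and at least half of it for every positive definite covariance matrix. For the exact probability, it attains at least half when only runs under the same input distribution are correlated. For the exact probability and unrestricted covariance, approximating the optimal exponent within any constant factor is NP-hard.

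## 1 INTRODUCTION

We study how to spend a fixed simulation budget to select the best of $k$ designs when the input distribution is only known to be one of $m$ candidates. Each pair of a design and an input distribution is a *scenario*, and designs are ranked by their worst-case means. A procedure is judged by its probability of correct selection (PCS). For large budgets it is judged by its *error exponent*, the exponential rate at which $1-PCS$ vanishes.

This ranking and selection (R&S) problem has been approached in three ways. Fixed-precision procedures guarantee a prescribed PCS (Fan et al. 2020). The optimal computing budget allocation (OCBA) approach of Chen et al. (2000) was extended to the problem by Gao et al. (2016, 2017). They maximize an approximate PCS (APCS) and find that only $k+m-1$ scenarios need a positive share of the budget. Wan et al. (2024) reach a similar conclusion from a different bound. Finally, Li et al. (2025) analyze sequential procedures that concentrate on $k+m-1$ scenarios.

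These fixed-budget results assume independent outputs, although simulation experiments often use common random numbers (CRN). Li et al. (2025) observe numerically that it matters whether CRN are applied across designs or across input distributions. For $m=1$, Fu et al. (2007) solve the correlated allocation problem for two designs and approximate it for more, using sample means and one common sequence of seeds. Chick and Inoue (2001) and Xie et al. (2016) give Bayesian procedures with CRN, and Saad et al. (2023) treat correlated best-arm identification at fixed confidence. A related stream is multilevel Monte Carlo, where least squares estimators combine arbitrary groups of models run on shared inputs (Schaden and Ullmann 2020). The best weights there are found by optimizing over one variable per group (Croci et al. 2023), which in our setting means $2^{km}-1$ variables.

In this paper we remove the independence assumption from Theorem 2 of Gao et al. (2016) and optimize over all static ways of sharing seeds. We keep normality and their use of the true parameters in the allocation. Our selection rule also uses the covariance matrix. We give one explicit allocation with three guarantees.

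- If different designs are independent, it has exactly the optimal APCS exponent, whatever the correlation among the scenarios of a design. The gain over independent sampling can be of order $m$.
- For every positive definite covariance matrix, it has at least half of the optimal APCS exponent.
- If only runs under the same input distribution are correlated, it has at least half of the exact exponent of any static schedule with any consistent selection rule. Here all $km$ scenarios may be needed.

We also show that, unless P = NP, the optimal exact exponent cannot be approximated efficiently within a constant factor for general covariance matrices. To our knowledge, the last two guarantees are new even for $m=1$.

Several ingredients are known. The group formulation is that of Schaden and Ullmann (2020). Our trace relaxation resembles the singular value bound of Li and Miklau (2013) for private linear queries. The formula for the expected projection under a determinantal process appears in Mutný et al. (2020) and Dereziński et al. (2020). The new step is to mix these processes over all scales, which turns the solution of the relaxation into a simulation schedule.

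Section 2 sets up the problem and Section 3 solves it. Section 4 works out three examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 PROBLEM SETTING

Let $J_{i,j}$ be the mean output of design $i$ under input distribution $j$, with $k\ge2$. We assume that the best design $t=\arg\min_i\max_jJ_{i,j}$ is unique. Ties among scenarios are allowed. For $l\ne t$, fix a worst-case scenario $r_l$ and put $\delta_{lj}=J_{l,r_l}-J_{t,j}>0$. We write $\mathbf 1_{i,j}$ for unit vectors and $\mathbf 1_S$ for the indicator vector of a set $S$ of scenarios.

Each seed determines a vector $X\sim N(J,\Sigma)$ of $km$ outputs, where $\Sigma$ is known and positive definite. Different seeds are independent. For each seed we choose a nonempty *group* $S$ of scenarios, pay $|S|$, and observe the outputs in $S$. A *schedule* $n$ gives $n_S$ seeds to group $S$, with $\sum_S|S|n_S\le T$. Independent sampling uses only singletons, and conventional CRN use nested groups.

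Let $K_S$ be the inverse of the principal submatrix $\Sigma_S$, padded with zeros. The information matrix of a schedule is
$$M(n)=\sum_Sn_SK_S .$$
When $M(n)$ is invertible, we use the generalized least squares estimator
$$\hat J=M(n)^{-1}\sum_{\text{seeds}}K_SX\sim N\big(J,M(n)^{-1}\big)$$
and select $\arg\min_i\max_j\hat J_{i,j}$. With singletons only, $\hat J$ is the vector of sample means. The Bonferroni bound of Gao et al. (2016) becomes
$$PCS\ \ge\ APCS=1-\sum_{l\ne t}\sum_{j=1}^mP\{\hat J_{t,j}>\hat J_{l,r_l}\}.$$
By the Gauss–Markov theorem, no other linear unbiased estimator gives a larger APCS.

An *allocation* is a vector $w\ge0$ with $\sum_S|S|w_S=1$. A sequence of schedules *follows* $w$ if $n/T\to w$ and the number of seeds given to the group of all scenarios tends to infinity. The second condition costs only $o(T)$.

We treat APCS and PCS together. Let $W_l=\{r_l\}$ for APCS and $W_l=\{1,\dots,m\}$ for PCS. Let $E$ be the set of comparisons $e=(l,j)$ with $l\neq t$. For $M\succeq0$, define
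$$Z_e=\{z: z_{l,r}\le z_{t,j}\text{ for all }r\in W_l\},\qquad Q_e(M)=\min_{z\in Z_e}(z-J)^\top M(z-J),$$
and put
$$R(w)=\tfrac12\min_{e\in E}Q_e(M(w)).\tag{1}$$
We write $R_A$ and $R_P$ for the APCS and PCS versions, so $R_A\le R_P$. A selection rule is *consistent* if, under the given schedules, its PCS tends to one for every mean vector with a unique best design.

**Theorem 1** Suppose that the schedules follow $w$.

(a) Whenever $M(n)$ is invertible, $1-PCS\le\frac12(k-1)m\,e^{-R_P(n)}$.

(b) As $T\to\infty$, $-T^{-1}\log(1-APCS)\to R_A(w)$ and $-T^{-1}\log(1-PCS)\to R_P(w)$.

(c) Every consistent selection rule satisfies $\limsup -T^{-1}\log(1-PCS)\le R_P(w)$.

The proof follows the standard arguments for independent sampling (Glynn and Juneja 2004, Kaufmann et al. 2016). Our problem is therefore
$$R^*=\max\Big\{R(w):\ w\ge0,\ \sum_S|S|w_S=1\Big\}.\tag{2}$$
The proof of (c) uses only $n/T\to w$. Passing to subsequences shows that $R_P^*$ bounds the exponent of every static schedule with every consistent rule.

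## 3 ASYMPTOTIC OPTIMAL SOLUTION

Partition the scenarios into *blocks* so that $\Sigma$ is block diagonal. A single block is always allowed. A subscript $b$ denotes restriction to block $b$. For $e=(l,j)$, define the set of normalized contrasts
$$C_e=\Big\{c=\sum_{r\in W_l}q_r(\mathbf 1_{l,r}-\mathbf 1_{t,j}):\ q\ge0,\ c^\top J=1\Big\}.$$

**Lemma 1** For $M\succeq0$ and $\theta>0$, we have $Q_e(M)\ge\theta$ if and only if $M\succeq\theta cc^\top$ for some $c\in C_e$.

Since $\operatorname{tr}(\Sigma K_S)=|S|$, the cost of $w$ equals $\operatorname{tr}(\Sigma M(w))$. We relax (2) by pretending that every block diagonal matrix can be bought at this price:
$$V=\min\big\{\operatorname{tr}(\Sigma M):\ M\text{ block diagonal},\ M\succeq c_ec_e^\top,\ c_e\in C_e\ \text{ for all }e\in E\big\}.\tag{3}$$
By Schur complements, this is a semidefinite program in $M$ and the $c_e$, with $(k-1)m$ matrix constraints of order $km+1$.

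**Lemma 2** The minimum in (3) is attained. For every minimizer $(M,(c_e))$ there are $p_e\ge0$ with $\sum_ep_e=V$ and
$$M_b\Sigma_bM_b=\sum_{e\in E}p_e\,c_{e,b}c_{e,b}^\top\quad\text{for every block }b.\tag{4}$$

Equation (4) identifies the optimal $M$ through a matrix square root, and we can reproduce this square root with groups. For a positive semidefinite matrix $G$ and a nonempty set $F$ of its indices, define
$$\nu_F(G)=\frac1\pi\int_0^\infty\frac{\lambda^{|F|}\det G_F}{\det(I+\lambda G)}\,\lambda^{-3/2}\,d\lambda.\tag{5}$$
Fix a minimizer and multipliers as in Lemma 2. For each block, let
$$G^b=\big(\sqrt{p_ep_f}\;c_{e,b}^\top\Sigma_bc_{f,b}\big)_{e,f\in E}.$$
For $F\subseteq E$, let $S_b(F)$ be the union of the supports of the vectors $c_{e,b}$, $e\in F$. The *determinantal allocation* $w^D$ gives weight $\nu_F(G^b)$ to the group $S_b(F)$ for each $b$ and each nonempty $F$, and is then scaled to unit cost.

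**Theorem 2** Let $R$ be $R_A$ or $R_P$, with (3) formed accordingly. If every $c_{e,b}$ has at most $s$ nonzero entries, then
$$\frac1{2sV}\le R(w^D)\le R^*\le\frac1{2V}.\tag{6}$$
In particular, the following hold.

(a) Suppose that different designs are independent, and take the designs as blocks. Then $R_A(w^D)=R_A^*$.

(b) For every $\Sigma$, $R_A(w^D)\ge R_A^*/2$.

(c) Suppose that outputs under different input distributions are independent, and take the input distributions as blocks. With $v=\max_ec_e^\top\Sigma c_e$,
$$R_P(w^D)\ \ge\ \frac{R_P^*}{1+\min\{1,\,2\sqrt{mv/(\pi V)}\}}.$$

The weights need not be listed. For fixed $\lambda$, the ratio in (5) is the probability of $F$ under a determinantal point process, which can be sampled from the eigendecomposition of $G$ (Kulesza and Taskar 2012). The group of each seed can thus be generated by drawing a pair $(b,\lambda)$ and then a nonempty $F$. Add $\lceil\sqrt T\rceil$ seeds of the full group. By the law of large numbers, almost every resulting sequence of schedules follows $w^D$. Our exponents refer to the schedule once it has been drawn.

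Case (a) can be written as balance conditions. Let $\Sigma_t$ be the covariance matrix of the $m$ scenarios of design $t$, and let $\sigma_l^2$ be the variance of scenario $(l,r_l)$. For an $m\times m$ matrix $H\succ0$ and numbers $\alpha_l>0$, put
$$I_{lj}=\frac{\delta_{lj}^2}{2\big((H^{-1})_{jj}+\sigma_l^2/\alpha_l\big)}.$$

**Theorem 3** Suppose that different designs are independent. There exist $H\succ0$, $\alpha_l>0$ and $\gamma_{lj}\ge0$ with $\operatorname{tr}(\Sigma_tH)+\sum_{l\ne t}\alpha_l=1$ and
$$H\Sigma_tH=D,\qquad D=\operatorname{diag}\Big(\sum_{l\ne t}\gamma_{l1},\dots,\sum_{l\ne t}\gamma_{lm}\Big),\tag{7}$$
$$\frac{\alpha_l^2}{\sigma_l^2}=\sum_{j=1}^m\gamma_{lj},\qquad l\ne t,\tag{8}$$
$$\gamma_{lj}>0\ \Longrightarrow\ I_{lj}=I_*:=\min_{l',j'}I_{l'j'}.\tag{9}$$
Given any such solution, assign weight $\alpha_l$ to the singleton $\{(l,r_l)\}$, and weight $\nu_F(D^{1/2}\Sigma_tD^{1/2})$ to each nonempty set $F$ of scenarios of design $t$. This allocation maximizes $R_A$, and $R_A^*=I_*$.

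Suppose also that, within each non-best design, the scenarios have a common variance and a common nonnegative correlation. Then the same allocation maximizes $R_P$, and $R_P^*=I_*$.

In the special case of independent scenarios, (7) forces $H=\operatorname{diag}(\alpha_{t,j}/\sigma_{t,j}^2)$, where $\alpha_{t,j}$ is the share of scenario $(t,j)$. Summing (7) and (8) gives
$$\sum_{j}\frac{\alpha_{t,j}^2}{\sigma_{t,j}^2}=\sum_{l\ne t}\frac{\alpha_l^2}{\sigma_l^2}.$$
Every row and column of $\gamma$ has a positive entry. Hence (9) gives $\min_lI_{lj}=I_*$ for each $j$ and $\min_jI_{lj}=I_*$ for each $l$. These are the three conditions in Theorem 2 of Gao et al. (2016).

Those three conditions alone do not ensure optimality, so the multipliers $\gamma$ cannot be dropped. You et al. (2023) note a similar gap in subset selection. Take $k=3$, $m=2$, unit variances, means $0,-1$ for design 1, and worst-case means $1,2$ for designs 2 and 3. Give share $\frac12-\beta$ to each of $(1,1)$ and $(2,r_2)$, and share $\beta$ to each of $(1,2)$ and $(3,r_3)$. The three conditions hold for all $0<\beta\le1/16$, but the exponent $4\beta(\frac12-\beta)$ tends to zero with $\beta$.

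For the exact PCS and arbitrary $\Sigma$, (6) holds with $s=m+1$. The next result shows that some restriction such as that of Theorem 2(c) is needed for an efficiently computable constant-factor bound.

**Theorem 4** For every constant factor, it is NP-hard to approximate $R_P^*$ within that factor from rational $J$ and $\Sigma$. This holds even when $k=2$ and the two designs are independent.

## 4 NUMERICAL EXAMPLES

The following examples are evaluated analytically. Every scenario has variance $\sigma^2$, and $0\le\rho<1$.

*Example 1: CRN across input distributions.* Designs are independent, and any two scenarios of one design have correlation $\rho$. Let $J_{t,j}=0$ for all $j$ and $J_{l,r_l}=\delta$ for all $l\neq t$. Conditions (7)–(9) hold with constant $\gamma_{lj}$ and $H$ proportional to $\Sigma_t^{-1/2}$. Theorem 3 gives
$$R_P^*=R_A^*=\frac{\delta^2}{2\sigma^2(\tau+\sqrt{k-1})^2},\qquad \tau=\frac{\sqrt{1+(m-1)\rho}+(m-1)\sqrt{1-\rho}}{\sqrt m}.$$
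Independent sampling corresponds to $\tau=\sqrt m$, whereas $\tau\to1$ as $\rho\to1$. For fixed $k$, the gain can therefore be of order $m$. With sample means, sharing seeds would not change the APCS here, because each of its terms compares two independent designs.

Table 1: Optimal exponent in Example 1 divided by the optimal exponent of independent sampling.

| | | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|---|
| $k=5$ | $m=10$ | 1.18 | 1.79 | 2.48 |
| | $m=100$ | 1.53 | 3.90 | 9.07 |
| $k=10$ | $m=10$ | 1.15 | 1.61 | 2.07 |
| | $m=100$ | 1.47 | 3.37 | 6.80 |

*Example 2: CRN across designs.* Take $J_{i,j}=i+j-1$, as in Gao et al. (2016), with $m\ge2$. Outputs under the same input distribution have correlation $\rho$, and all others are independent. Run all $k$ designs together under each input distribution, with equal weights. Lemma 1 with the contrasts $(\mathbf 1_{l,j}-\mathbf 1_{1,j})/(l-1)$ gives
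$$R_P^*\ge\frac1{4km\sigma^2(1-\rho)}.$$

Now suppose that $w$ gives no share to some scenario $(l,j)$ with $l\ne1$. Raise all means under input distribution $j$ by $k+m-2$, and then lower coordinate $(l,j)$, which costs nothing. This produces a point of $Z_{(l,j)}$. Since $\mathbf 1_S^\top K_S\mathbf 1_S\le|S|/\sigma^2$, we get $R_P(w)\le(k+m-2)^2/(2\sigma^2)$. Omitting a scenario of design 1 gives exponent zero.

For $\rho$ near one, every optimal allocation therefore uses all $km$ scenarios, and omitting one loses an unbounded factor. The same shift with $j=1$ bounds $R_A^*$ by the same constant. Thus the APCS is a poor surrogate here, while Theorem 2(c) still applies.

*Example 3: No input uncertainty.* For $m=1$, Theorem 2(c) applies to every $\Sigma$. The constraints of (3) give $M_{ll}\ge\delta_{l1}^{-2}$, so $V\ge\lambda_{\min}(\Sigma)\sum_{l\ne t}\delta_{l1}^{-2}$. With equal gaps and common correlation $\rho$, this yields $v/V\le2/(k-1)$. The determinantal allocation then attains a fraction $1-O(k^{-1/2})$ of the optimal exponent, uniformly in $\rho$.

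## 5 CONCLUSIONS

For normal outputs with known covariance, the allocation problem with CRN has exponentially many variables. A semidefinite program and a determinantal mixture solve its APCS version exactly when designs are independent. They solve it within a factor of two for general covariance, and do the same for the exact PCS when input distributions use separate random numbers.

We do not know whether the factor of two can be removed efficiently. Our results also concern static allocations computed from the true parameters. Procedures that estimate these parameters need not attain the static exponent, even without correlation (Goldberger 2026, Li and Wan 2026).

## A PROOFS

We repeatedly use that $M\succeq\theta cc^\top$ holds exactly when $c$ lies in the range of $M$ and $c^\top M^+c\le1/\theta$. Here $M^+$ is the pseudoinverse.

### A.1 Proof of Lemma 1

If $c\in C_e$ and $z\in Z_e$, then $c^\top(J-z)\ge1$. Hence $M\succeq\theta cc^\top$ implies $Q_e(M)\ge\theta$.

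Conversely, let $Q=Q_e(M)\ge\theta$. A convex quadratic bounded below attains its minimum on a polyhedron, say at $z$. Put $d=J-z$. The Karush–Kuhn–Tucker conditions give
$$Md=\sum_{r\in W_l}q_r(\mathbf 1_{l,r}-\mathbf 1_{t,j}),\qquad q\ge0,\qquad (Md)^\top z=0.$$
Thus $(Md)^\top J=d^\top Md=Q$, and $c=Md/Q$ belongs to $C_e$. The Cauchy–Schwarz inequality gives $Mdd^\top M\preceq QM$. Therefore $M\succeq Qcc^\top\succeq\theta cc^\top$. ∎

### A.2 Proof of Theorem 1

(a) If design $t$ is not selected, then $\hat J\in Z_e$ for some $e$, in the PCS version. Lemma 1 gives $c\in C_e$ with $c^\top M(n)^{-1}c\le1/(2R_P(n))$. The variable $c^\top\hat J$ is normal with mean one and this variance bound, and it is nonpositive when $\hat J\in Z_e$. That event has probability at most $\Phi(-\sqrt{2R_P(n)})\le\frac12e^{-R_P(n)}$. Sum over $e$.

(c) Take $z\in Z_e$. An arbitrarily small perturbation $z'$ has a unique best design other than $t$. Let $A$ be the event that $t$ is not selected, so $P_{z'}(A)\to1$. The data processing inequality for relative entropy gives
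$$\tfrac12(z'-J)^\top M(n)(z'-J)\ \ge\ P_{z'}(A)\log\frac1{P_J(A)}-\log2.$$
Divide by $T$ and let $T\to\infty$. Then let $z'\to z$ and minimize over $z$ and $e$.

(b) First, $Q_e(M(n))/T\to Q_e(M(w))$. The upper bound follows by fixing $z$. The lower bound holds because, for each $\varepsilon>0$, eventually $M(n)/T\succeq(1-\varepsilon)M(w)$.

Our rule is consistent because $M(n)^{-1}\to0$. The PCS limit now follows from (a) and (c).

In the APCS version, $C_e$ is a single vector. By Lemma 1, the term of $1-APCS$ indexed by $e$ equals $\Phi(-\sqrt{Q_e(M(n))})$. The limit follows from $\log\Phi(-\sqrt x)=-x/2+O(\log(2+x))$. ∎

### A.3 Proof of Lemma 2

Each $C_e$ is closed and contains $(\mathbf 1_{l,r_l}-\mathbf 1_{t,j})/\delta_{lj}$. Since $\Sigma\succ0$, the sublevel sets of (3) are compact. So a minimizer exists, and $V>0$.

Fix its vectors $c_e$. The remaining problem in $M$ is strictly feasible. By semidefinite duality (Boyd and Vandenberghe 2004, Section 5.9), there are $Y_e\succeq0$ with
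$$\Big(\sum_eY_e\Big)_b=\Sigma_b\ \text{ for all }b,\qquad Y_e(M-c_ec_e^\top)=0\ \text{ for all }e.$$
Put $p_e=c_e^\top Y_ec_e$. The second relation and its transpose give $MY_eM=p_ec_ec_e^\top$. Summing over $e$ and taking block $b$ gives (4), since $M$ is block diagonal. Finally, $\sum_ep_e=\sum_e\operatorname{tr}(Y_eM)=\operatorname{tr}(\Sigma M)=V$. ∎

### A.4 Proof of Theorem 2

**Lemma 3** Let $(u_e)$ be finitely many vectors with Gram matrix $G$, and put $A=\sum_eu_eu_e^\top$. Let $\Pi_F$ be the orthogonal projection onto the span of $\{u_e:e\in F\}$. Then
$$\sum_{F\ne\emptyset}\nu_F(G)\Pi_F=A^{1/2},\qquad \sum_{F\ne\emptyset}\nu_F(G)|F|=\operatorname{tr}A^{1/2},\qquad \sum_{F\ne\emptyset}\nu_F(G)\le2\sqrt{\operatorname{tr}G/\pi}.$$

*Proof.* Expansion in principal minors gives
$$\det(I+\lambda A)=\det(I+\lambda G)=\sum_F\lambda^{|F|}\det G_F,$$
where the empty minor is one. Thus $P_\lambda(F)=\lambda^{|F|}\det G_F/\det(I+\lambda G)$ is a probability distribution.

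Adjoining a vector $x$ to a family multiplies its Gram determinant by the squared distance from $x$ to its span. The same expansion, applied to the vectors $\sqrt\lambda u_e$ and $x$, therefore gives
$$\det(I+\lambda A+xx^\top)=\sum_F\lambda^{|F|}\det G_F\,\big(1+x^\top(I-\Pi_F)x\big).$$
The left side also equals $\det(I+\lambda A)\big(1+x^\top(I+\lambda A)^{-1}x\big)$. Since $x$ is arbitrary,
$$\sum_FP_\lambda(F)\Pi_F=\lambda A(I+\lambda A)^{-1}.$$
Multiply by $\lambda^{-3/2}/\pi$ and integrate. For each eigenvalue $a$ of $A$,
$$\frac1\pi\int_0^\infty\frac{a\lambda^{-1/2}}{1+\lambda a}\,d\lambda=\sqrt a.$$
This proves the first identity. The second is its trace, because $\operatorname{tr}\Pi_F=|F|$ whenever $\det G_F>0$. For the third, use $1-P_\lambda(\emptyset)\le1-e^{-\lambda\operatorname{tr}G}$ and $\int_0^\infty(1-e^{-\lambda y})\lambda^{-3/2}d\lambda=2\sqrt{\pi y}$. ∎

*Upper bound in (6).* Let $R(w)>0$. Each $K_S$ is block diagonal, so by Lemma 1 the matrix $M(w)/(2R(w))$ is feasible in (3). Its objective value is $1/(2R(w))$. Hence $R(w)\le1/(2V)$.

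*Lower bound in (6).* In block $b$, apply Lemma 3 to $u_e=\sqrt{p_e}\,\Sigma_b^{1/2}c_{e,b}$. Their Gram matrix is $G^b$. By (4), $A=(\Sigma_b^{1/2}M_b\Sigma_b^{1/2})^2$, so
$$\sum_F\nu_F(G^b)\Pi_F=\Sigma_b^{1/2}M_b\Sigma_b^{1/2},\qquad \sum_F\nu_F(G^b)|F|=\operatorname{tr}(\Sigma_bM_b).\tag{10}$$
For $S\subseteq b$, the matrix $\Sigma_b^{1/2}K_S\Sigma_b^{1/2}$ is the orthogonal projection onto the span of the columns of $\Sigma_b^{1/2}$ indexed by $S$. For $S=S_b(F)$, this span contains every $u_e$ with $e\in F$. The projection therefore dominates $\Pi_F$, and (10) gives
$$\sum_F\nu_F(G^b)K_{S_b(F)}\succeq M_b.$$
Let $B=\sum_{b,F}\nu_F(G^b)|S_b(F)|$ be the cost before scaling. Then $M(w^D)\succeq M/B$, and Lemma 1 gives $R(w^D)\ge1/(2B)$. Since $|S_b(F)|\le s|F|$, (10) gives $B\le sV$. This proves (6).

*The three cases.* An APCS contrast has two nonzero entries, which belong to different designs. Thus $s=1$ in (a) and $s=2$ in (b).

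In (c), the part of a contrast for competitor $l$ that lies in block $j$ is supported on $\{(l,j),(t,j)\}$. Thus $s=2$ is valid, and moreover $|S_b(F)|\le|F|+1$. We also have
$$\sum_b\operatorname{tr}G^b=\sum_ep_ec_e^\top\Sigma c_e\le vV.$$
Lemma 3 and the Cauchy–Schwarz inequality over the $m$ blocks give
$$B\le V+2\sum_b\sqrt{\operatorname{tr}G^b/\pi}\le V+2\sqrt{mvV/\pi}.$$
Together with $B\le2V$, this proves (c). ∎

### A.5 Proof of Theorem 3

*Existence.* Apply Lemma 2 to the APCS version, with the designs as blocks. The matrices $M_l$ and $M_l\Sigma_lM_l$ have the same range. So (4) forces
$$M_l=\mu_l\mathbf 1_{l,r_l}\mathbf 1_{l,r_l}^\top,\qquad \mu_l^2\sigma_l^2=\sum_jp_{lj}/\delta_{lj}^2.$$
Each $c_e$ lies in the range of $M$, so $M_t\succ0$ and $\mu_l>0$. Put
$$H=M_t/V,\qquad \alpha_l=\mu_l\sigma_l^2/V,\qquad \gamma_{lj}=p_{lj}/(\delta_{lj}V)^2.$$
The normalization, (7) and (8) follow. Moreover, $c_e^\top M^+c_e=1/(2VI_{lj})\le1$, and (4) gives
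$$\sum_ep_ec_e^\top M^+c_e=\operatorname{tr}(\Sigma M)=\sum_ep_e.$$
Hence $I_{lj}\ge1/(2V)$, with equality whenever $p_{lj}>0$. This is (9).

*Value of the allocation.* Take any solution of (7)–(9) with the stated normalization. Apply Lemma 3 to the columns of $\Sigma_t^{1/2}D^{1/2}$. Here $D\succ0$, so $\Pi_F=\Sigma_t^{1/2}K_F\Sigma_t^{1/2}$. By (7), $A^{1/2}=\Sigma_t^{1/2}H\Sigma_t^{1/2}$. The groups of design $t$ thus have information matrix $H$ and cost $\operatorname{tr}(\Sigma_tH)$. The total cost is one, and Lemma 1 gives $R_A=I_*$.

*Optimality.* Let $w'$ be any allocation. Write $M'=M(w')$, and let $\beta_i=\operatorname{tr}(\Sigma_iM_i')$ be the share of design $i$. Put $h_l=\Sigma_l\mathbf 1_{l,r_l}/\sigma_l^2$. Its entry at $r_l$ is one, and $\sigma_l^2h_lh_l^\top\preceq\Sigma_l$. Hence
$$\sigma_l^2h_l^\top M_l'h_l\le\beta_l.\tag{11}$$

Let $y_{lj}$ equal $-H^{-1}\mathbf 1_{t,j}$ on design $t$, equal $(\sigma_l^2/\alpha_l)h_l$ on design $l$, and vanish elsewhere. Put $\omega_{lj}=(H^{-1})_{jj}+\sigma_l^2/\alpha_l$. The point $z=J-(\delta_{lj}/\omega_{lj})y_{lj}$ satisfies $z_{l,r_l}=z_{t,j}$. Substituting it in (1) gives
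$$R_A(w')\,\omega_{lj}\le I_{lj}\,y_{lj}^\top M'y_{lj}.\tag{12}$$
By (7), (8) and (11),
$$\sum_{l,j}\gamma_{lj}\omega_{lj}=\operatorname{tr}(\Sigma_tH)+\sum_l\alpha_l=1,$$
$$\sum_{l,j}\gamma_{lj}\,y_{lj}^\top M'y_{lj}=\operatorname{tr}(M_t'H^{-1}DH^{-1})+\sum_l\sigma_l^2h_l^\top M_l'h_l\le\sum_i\beta_i=1.$$
Multiply (12) by $\gamma_{lj}$, sum, and use (9). We obtain $R_A(w')\le I_*$.

*The exact PCS.* Suppose that design $l$ has common variance $\sigma_l^2$ and common correlation $\rho_l\ge0$. Take $h_l$ to be the all-ones vector instead. For every nonempty set $S$ of its scenarios,
$$\sigma_l^2\mathbf 1_S^\top K_S\mathbf 1_S=\frac{|S|}{1+(|S|-1)\rho_l}\le|S|,$$
so (11) still holds. Now $z_{l,r}\le z_{l,r_l}=z_{t,j}$ for all $r$, so (12) holds with $R_P$ in place of $R_A$. Hence $R_P^*\le I_*$. The reverse inequality follows from $R_P\ge R_A$. ∎

### A.6 Proof of Theorem 4

We use the following result of Bellare et al. (1993), in the form used by Arora et al. (1997) for sparse linear systems. Fix a positive integer $C$. Given subsets $U_1,\dots,U_h$ of a finite set $U$ and an integer $\kappa\ge1$, it is NP-hard to distinguish between two cases:

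- (i) at most $\kappa$ pairwise disjoint subsets cover $U$;
- (ii) every cover of $U$ uses at least $C\kappa$ subsets.

Put $m=h+1$ and $L=C\kappa$, and index the input distributions by $0,\dots,h$. With independent standard normal variables $\zeta$, $\xi_u$ and $\eta_{i,j}$, define
$$X_{1,j}=\frac{\eta_{1,j}}m,\qquad X_{2,0}=1+\zeta-L\sum_{u\in U}\xi_u,\qquad X_{2,r}=L\sum_{u\in U_r}\xi_u+\frac{\eta_{2,r}}m\quad(r\ge1).$$
The covariance matrix is rational and positive definite, the designs are independent, and $t=1$.

In case (i), let $S$ consist of $(2,0)$ and the scenarios of the disjoint cover. Put $d=|S|\le\min\{m,2\kappa\}$. Give weight $1/(2d)$ to $S$ and weight $1/(2m)$ to each singleton of design 1. The variables $\xi_u$ cancel in the sum of the outputs in $S$, so this sum has variance at most 2. The contrast $c=\mathbf 1_S-d\,\mathbf 1_{1,j}\in C_{(2,j)}$ lies in the range of $M(w)$ and satisfies
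$$c^\top M(w)^+c\le4d+2d^2/m\le12\kappa.$$
By Lemma 1, $R_P^*\ge1/(24\kappa)$.

In case (ii), use the point $z=0=J-\mathbf 1_{2,0}$, which lies in every $Z_e$. The quantity $\mathbf 1_{2,0}^\top K_S\mathbf 1_{2,0}$ is zero if $(2,0)\notin S$. Otherwise it is the reciprocal of the conditional variance of $X_{2,0}$ given the other outputs in $S$.

If the subsets represented in $S$ miss an element of $U$, this variance is at least $L^2$. If they cover $U$, it is at least one and $|S|\ge C\kappa$. In every case $\mathbf 1_{2,0}^\top K_S\mathbf 1_{2,0}\le|S|/(C\kappa)$. Hence $R_P^*\le1/(2C\kappa)$.

The two cases differ by a factor of at least $C/12$, and $C$ is arbitrary. ∎
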